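\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\mR{\mathbb R}
\def\mD{\mathcal D}
\def\mE{\mathcal E}
\def\mI{\mathcal I}
\def\mM{\mathcal M}
\def\mN{\mathcal N}
\def\mT{\mathcal T}
\def\Hel{\mathsf H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\err}{err}
\newcommand{\step}[1]{\medskip\noindent\textsc{Step #1.}}

\title{Minimax Estimation in a Probit Factor Model\\ with Rare Binary Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Gao, Pan and Wang showed that the loading subspace of a probit factor model can be estimated consistently from $n$ binary vectors of dimension $p$, provided that $p=O(n^\xi)$ with $\xi<1/2$, the factors are strong, and no feature is rare. We remove these three restrictions and determine the minimax risk. When the largest loading times the largest threshold is bounded, the risk is found up to a constant factor, for every sample size, for weak factors, and for features of very unequal frequencies. This gives a necessary and sufficient condition for consistency. The rate is attained in polynomial time, even when the individual factors cannot be recovered. When the features are rare and the loadings have constant size, a different law holds. For large samples we find the exact exponent of the risk, which has three phases. The optimal rate for the latent factors is obtained in the first setting.
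\end{abstract}

\section{Introduction}

Factor models describe the dependence among many variables through a few unobserved ones. For continuous data, their theory is well developed. Likelihood inference goes back to \cite{AR}, and large panels were treated by \cite{Bai}. Minimax rates for principal subspaces were derived by \cite{CMW}. Unequal noise variances can be handled by deleting the diagonal of the sample covariance matrix \cite{CLCPC}, or by imputing it iteratively \cite{ZCW}. These results use a linear relationship between the observations and the factors, which binary data do not have.

For binary data, Shi, Gao, Pan and Wang \cite{SGPW} proposed to estimate each latent correlation from a $2\times2$ table and then to extract the leading eigenvectors. Their Theorem 2 shows that the resulting subspace is consistent. It assumes that all univariate and bivariate probabilities are bounded away from 0 and 1, and that $p=O(n^\xi)$ for some $\xi<1/2$. Its proof also uses strong factors. The authors leave ultrahigh dimensions as an open problem. In their motivating application to keywords, this problem is tied to rarity. If the vocabulary grows while the documents remain short, then most keywords must have frequencies tending to zero.

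Several other works bear on this question. With bounded thresholds, latent correlations can be estimated uniformly at the rate $(\log p/n)^{1/2}$ \cite{FLNZ}. Joint maximum likelihood was studied by \cite{CLZ} and \cite{Wang}. Cui and Xu \cite{CX} analysed marginal maximum likelihood for bounded item parameters and polynomially related $n$ and $p$. The works closest to ours are \cite{WXZ} and \cite{HG}. Wu, Xu and Zhu \cite{WXZ} allow a logistic model to have a common sparsity level, which must be at least of order $\log(n\vee p)/(n\wedge p)$. Huang and Gu \cite{HG} give a polynomial-time method for weak signals and vanishing curvature, which is minimax over a restricted class up to logarithmic factors. These two papers do not assume Gaussian factors, and they provide distributional results that we do not pursue. However, their main statements require the features to be comparably informative. They also require each subject to carry a diverging amount of information about its own factor. Short documents with power-law word frequencies meet neither requirement.

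This article makes two main contributions. First, suppose that the largest loading times the largest threshold is bounded, as it is in \cite{SGPW}. We determine the minimax risk of the loading subspace up to a constant, as an explicit function of the sample size, the factor strength and all the feature frequencies. No logarithmic factor is lost, no relation between $n$ and $p$ is imposed, and the information per subject may tend to zero. The rate is attained by a polynomial-time moment estimator. Second, suppose that the features have frequencies of order $q\to0$ while the loadings keep a constant size. We show that the first formula can then be wrong by a power of $q$, and we find the correct power for large $n$. To our knowledge, both results are new.

Section 2 presents the model, the estimator and four theorems. Section 3 evaluates the rates in examples, and Section 4 lists the remaining questions. The theorems are proved in Appendix A, using lemmas verified in Appendix B.

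\section{Methodology}

\subsection{A Probit Factor Model with Rare Features}

For $1\le i\le n$ and $1\le j\le p$, we observe
\begin{equation}\label{model}
Y_{ij}=I\big(b_j^\top Z_i+\tau_j\varepsilon_{ij}>c_j\big),\qquad \tau_j^2=1-\|b_j\|^2,
\end{equation}
where the $Z_i\sim N(0,I_d)$ and the $\varepsilon_{ij}\sim N(0,1)$ are independent. We take $n\ge8$. The thresholds $c_j$ and the loading matrix $B=(b_1,\ldots,b_p)^\top$ are unknown. As in \cite{SGPW}, the loss is $\mD(B,\wh B)=\tr(H_B-H_{\wh B})^2$, where $H_B$ projects onto the column space of $B$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define
\[
F(c,b;z)=\Phi\bigg(\frac{b^\top z-c}{\sqrt{1-\|b\|^2}}\bigg),\qquad v(c)=\Phi(c)\Phi(-c),\qquad w(c)=\frac{\phi^2(c)}{v(c)}.
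\]
Then $P(Y_{ij}=1\mid Z_i)=F(c_j,b_j;Z_i)$, and feature $j$ has frequency $P_j=\Phi(-c_j)$. Put $v_j=v(c_j)$, $w_j=w(c_j)$ and $W=\diag(w_1,\ldots,w_p)$. The weight $w_j$ is the Fisher information of $Y_{ij}$ about $c_j$. It has order $P_j\log(1/P_j)$ when $P_j\le1/2$. Finally, $\ell(c,c';\sigma)$ is the probability that two standard normal variables with correlation $\sigma$ exceed $c$ and $c'$, respectively.

Fix $d\ge1$, $r\in(0,1)$, $K>0$ and $0<\kappa\le1/(12d)$. Unless stated otherwise, constants depend only on these four numbers. We are given a loading bound $\beta\in(0,r]$ and a factor strength $\lambda\in(0,p\beta^2]$, both of which may vary with $n$ and $p$. Set
\[
\theta=\lambda\bar w,\qquad \bar w=p^{-1}\sum_{j=1}^pw_j .
\]
The quantity $\theta$ measures the information that one subject carries about its factor. We use the following conditions.
\begin{enumerate}
\item[\textbf{(A1)}] \textsc{(Loadings)} We have $\max_j\|b_j\|\le\beta$, $\ \kappa\lambda I_d\preceq B^\top B\preceq\lambda I_d$, and $\kappa\theta I_d\preceq B^\top WB\preceq\theta I_d$.
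\item[\textbf{(A2)}] \textsc{(Thresholds)} We have $\beta\max_j|c_j|\le K$.
\item[\textbf{(A3)}] \textsc{(No dominant feature)} We have $\beta^2\max_jw_j\le\theta/C_0$ for a sufficiently large constant $C_0$.
\end{enumerate}
Condition (A1) allows a factor to be weak because its loadings are small, or because few features load on it. Condition (A2) keeps the ratios $P(Y_{ij}=Y_{ik}=1)/(P_jP_k)$ bounded. It allows the frequencies to tend to zero at different polynomial speeds if $\beta$ decreases logarithmically. Condition (A3) takes the place of $p\to\infty$. The setting of \cite{SGPW} is the special case where $\beta=r$, $\lambda=pr^2$, the thresholds are bounded, and $p$ is large.

\subsection{A Four-Stage Moment Estimator}

For rare features, most $2\times2$ tables have an empty cell. We therefore pool information across the tables before inverting them. Take disjoint subsamples $\mN_1,\ldots,\mN_4$ of size $n_0=\lfloor n/4\rfloor$. The procedure uses $\beta$, $\lambda$ and three constants $C_1$, $C_2$, $\epsilon$ chosen in Appendix A.1. It does not use the true thresholds.

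\medskip\noindent\textsc{Stage 1 (Standardization).} Let $\wh P_j$ be the projection of $(1+\sum_{i\in\mN_1}Y_{ij})/(n_0+2)$ onto $[\Phi(-K/\beta),\Phi(K/\beta)]$. Put $\wh c_j=-\Phi^{-1}(\wh P_j)$, and define $\wh v_j$, $\wh w_j$, $\wh W$ and $\wh\theta$ by substitution. Set
\[
X_{ij}=\frac{Y_{ij}-\wh P_j}{\wh v_j^{1/2}},\qquad V_i=X_iX_i^\top-\diag(X_iX_i^\top),\qquad
g_{jk}(\sigma)=\frac{\ell(\wh c_j,\wh c_k;\sigma)-\wh P_j\wh P_k}{(\wh v_j\wh v_k)^{1/2}},
\]
where $\diag(M)$ is the diagonal part of $M$. For a matrix $A$ with rows $a_j^\top$ of norm at most $\beta$, let $G(A)$ have the entries $g_{jk}(a_j^\top a_k)$, including $j=k$.

We also need an approximate inverse $\mT$ of $G$. Given a symmetric $M$, let $\sigma_{jk}$ minimize $|g_{jk}(\sigma)-M_{jk}|$ over $|\sigma|\le\beta^2$. Let $LL^\top$, with $L\in\mR^{p\times d}$, be closest in Frobenius norm to $\wh W^{1/2}(\sigma_{jk})\wh W^{1/2}$. Then $\mT(M)$ is obtained by projecting each row of $\wh W^{-1/2}L$ onto the ball of radius $\beta$.

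\medskip\noindent\textsc{Stage 2 (A convex pilot).} Let $t=C_2(1+\wh\theta)^2$ and
\[
\mM=\big\{M\succeq0:\ \tr M\le C_1\wh\theta,\ \ M_{jj}\le C_1\beta^2\wh w_j\text{ for all }j\big\}.
\]
Compute
\begin{equation}\label{pilot}
\wh M=\mathop{\rm argmax}_{M\in\mM}\Big\{f(M)-\tfrac12\|M\|_F^2\Big\},\qquad f(M)=\frac1{n_0}\sum_{i\in\mN_2}\min\big\{\langle V_i,M\rangle,t\big\}.
\end{equation}
The objective is concave because the truncation is one-sided. Its analysis uses the Gaussian perturbation method of \cite{CG} and \cite{Zhi}.

\medskip\noindent\textsc{Stage 3 (Refinement).} Let $\Pi$ project onto the eigenvectors of $\wh M$ with eigenvalues at least $\epsilon\wh\theta$, and put $Q=I_p-\Pi$. Let $\bar V$ be the average of $V_i$ over $\mN_3$. Starting from $A^{(0)}=\mT(\wh M)$, iterate
\[
M^{(s)}=\bar V+\diag G(A^{(s)}),\qquad A^{(s+1)}=\mT\Big[M^{(s)}-Q\big\{M^{(s)}-G(A^{(s)})\big\}Q\Big].
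\]
Stop after $\lceil\log_2n\rceil$ iterations and call the output $A=(a_1,\ldots,a_p)^\top$. The diagonal is imputed in the manner of \cite{ZCW}. In addition, the noisy block selected by $Q$ is imputed from the probit model.

\medskip\noindent\textsc{Stage 4 (Featurewise fitting).} Let $\bar V'$ be the average of $V_i$ over $\mN_4$. The rows of $\wh B$ are
\begin{equation}\label{final}
\wh b_j=\mathop{\rm argmin}_{\|b\|\le\beta}\ \sum_{k\ne j}\wh w_k^{1/2}\bigg\{\int_0^{b^\top a_k}g_{jk}(\sigma)\,d\sigma-\bar V'_{jk}\,b^\top a_k\bigg\}.
\end{equation}

The computation consists of one convex matrix program, $O(\log n)$ rounds of scalar inversions and eigendecompositions, and $p$ convex problems of dimension $d$. To describe its accuracy, define
\begin{equation}\label{rate}
\chi_j=\min\bigg\{\beta^2,\ \frac{1+\theta}{n\theta w_j}\bigg\},\qquad \rho=\min\bigg\{1,\ \frac1\lambda\sum_{j=1}^p\chi_j\bigg\}.
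\end{equation}
Here $1/(nw_j)$ is the error of a probit regression on observed factors, and $(1+\theta)/\theta$ is the price of not observing them. Theorem \ref{t1}, proved in Appendix A.1, gives each feature an error bound adapted to its own frequency. The bound carries over to $\wh\tau_j^2=1-\|\wh b_j\|^2$, since $|\wh\tau_j^2-\tau_j^2|\le2\beta\|\wh b_j-O^\top b_j\|$ for every orthogonal $O$.

\begin{theorem}\label{t1}
Under (A1)--(A3), there are a constant $C$, an event $\mE$ with $P(\mE^c)\le C\rho$, and a random orthogonal matrix $O$ such that
\[
E\big\{\|\wh b_j-O^\top b_j\|^2I(\mE)\big\}\le C\big(\chi_j+\rho\|b_j\|^2\big)\qquad\text{for every }1\le j\le p .
\]
\end{theorem}

\subsection{Minimax Risk and Consistent Estimation}

We now state the main result, whose proof is in Appendix A.2. It shows that $\rho$ is the minimax rate for each admissible threshold vector separately. The infimum is over all estimators, including those that know the thresholds.

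\begin{theorem}\label{t2}
Let the thresholds satisfy (A2) and (A3), and let $\mathcal B$ be the set of matrices satisfying (A1). There is a constant $C$ such that
\[
C^{-1}\rho\ \le\ \inf_{\wt B}\sup_{B\in\mathcal B}E\,\mD(B,\wt B)\ \le\ \sup_{B\in\mathcal B}E\,\mD(B,\wh B)\ \le\ C\rho .
\]
In particular, along any sequence of such problems, the loading subspace can be estimated consistently, uniformly over $\mathcal B$, if and only if $\rho\to0$.
\end{theorem}

\subsection{Rare Features with Loadings of Constant Size}

Condition (C3) of \cite{SGPW} keeps every $\tau_j$ away from 0 and 1. If it is retained while the features become rare, then (A2) fails. In this case, negatively correlated features occur together far less often than independent ones. For $q\to0$, consider the following class.
\begin{enumerate}
\item[\textbf{(A4)}] \textsc{(Rare features and strong factors)} We have $q\le P_j\le2q$ and $\|b_j\|\le r$ for all $j$, and $B^\top B\succeq\kappa pI_d$.
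\end{enumerate}
Let $\mathcal R_\kappa(n,p,q)$ be the minimax risk under $\mD$ over all thresholds and loadings satisfying (A4). Write $\tau^2=1-r^2$ and define
\begin{equation}\label{nu}
\nu(\alpha)=\begin{cases}
2/\tau^2-\alpha, & 0\le\alpha\le1/\tau^2,\\[2pt]
1+(1+r^2-\tau\sqrt\alpha)^2/(r^2\tau^2), & 1/\tau^2\le\alpha\le(1+r^2)^2/\tau^2,\\[2pt]
1, & \alpha\ge(1+r^2)^2/\tau^2 .
\end{cases}
\end{equation}
Theorem \ref{t3} shows that the effective sample size is $nq^{\nu(\alpha)}$ when $p\approx q^{-\alpha}$. This is roughly the number of subjects in whom a given feature occurs together with at least one of $p$ features having the opposite loading. Formula \eqref{rate} would instead predict the exponent $\max(1,2-\alpha)$, which is too small until the last phase is reached. The passage from a linear to a curved exponent comes from the same kind of Gaussian tail calculation as the detection boundary in \cite{DJ}. The proof, in Appendix A.3, uses a different estimator, built on the maxima of groups of similar features.

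\begin{theorem}\label{t3}
Fix $d\ge2$, $r\in(0,1)$, $\alpha>0$ and $\epsilon>0$, and let $p=\lceil q^{-\alpha}\rceil$.
\begin{enumerate}
\item[(1)] For every $\kappa$, all sufficiently small $q$, and all $n\ge q^{-2/\tau^2-\epsilon}$,
\[
\mathcal R_\kappa(n,p,q)\le n^{-1}q^{-\nu(\alpha)-\epsilon}.
\]
\item[(2)] For all sufficiently small $\kappa$ and $q$, and all $n\ge pq^{-4/\tau^2}$,
\[
\mathcal R_\kappa(n,p,q)\ge n^{-1}q^{-\nu(\alpha)+\epsilon}.
\]
This remains true if it is known that $P_j=q$ and $\tau_j=\tau$ for all $j$.
\end{enumerate}
\end{theorem}

\subsection{Latent Factor Estimation}

We return to (A1)--(A3). Divide the sample into two halves. For subject $i$, compute $\wh c_j$, $A$ and $\wh B$ from the half that does not contain $i$. Let $\wh Z_i$ solve
\begin{equation}\label{score}
z+\sum_{j=1}^p\frac{\phi(\wh c_j)}{\wh v_j}\big\{F(\wh c_j,a_j;z)-Y_{ij}\big\}a_j=0 .
\end{equation}
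The left side is the gradient of a strongly convex function, so the solution exists and is unique. The next theorem, proved in Appendix A.4, sharpens Theorem 4 of \cite{SGPW} and does not assume bounded factors. It shows that $BZ_i$ can be estimated consistently on its natural scale exactly when $\rho\to0$ and $\theta\to\infty$.

\begin{theorem}\label{t4}
Assume (A1)--(A3). If $\rho\to0$ and $\theta\to\infty$, then, uniformly over $\mathcal B$,
\[
\lambda^{-1}\|\wh B\wh Z_i-BZ_i\|^2=O_p(\rho+\theta^{-1}).
\]
Conversely, there is a constant $C$ such that, whatever the values of $\rho$ and $\theta$, every estimator $\wt y$ of $BZ_i$ satisfies
\[
\sup_{B\in\mathcal B}P\Big[\lambda^{-1}\|\wt y-BZ_i\|^2\ge C^{-1}\big\{\rho+(1+\theta)^{-1}\big\}\Big]\ge C^{-1}.
\]
\end{theorem}

\section{Worked Examples}

\subsection{Frequent Features}

Suppose that the thresholds are bounded and $\lambda\ge C\beta^2$ for a large constant $C$. Then
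\[
\rho\asymp\min\big\{1,\ p(1+\lambda)/(n\lambda^2)\big\},
\]
which is the Gaussian rate of \cite{CMW}. For strong factors it equals $1/n$, however large $p$ is. Thus the growth condition of \cite{SGPW} can be dropped altogether, and even $\log p=o(n)$ is unnecessary.

\subsection{Short Documents}

Let $P_j=1/p$, $\beta=1/c_1$ and $\lambda=p\beta^2$, so that a document contains one keyword on average. Then $\theta\asymp1$ and $\rho\asymp\min(1,p/n)$. The subspace is estimable exactly when $n/p\to\infty$, although the factors never are.

The estimator $\wh\Sigma$ of \cite{SGPW} fails here when $p\ll n\ll p^2$. To see this, take $d=1$ and $b_j=\beta$. A given pair occurs together with probability $O(p^{-2})$. With probability tending to one, its joint count is zero and its two sample frequencies lie in $(0,1/2)$. The only solution of its moment equation is then $-1$. Hence $\|\wh\Sigma+\mathbf 1\mathbf 1^\top\|_F=o_p(p)$. The leading unit eigenvector $\wh u$ satisfies $0\le\wh u^\top\wh\Sigma\wh u\le-(\mathbf 1^\top\wh u)^2+o_p(p)$. Therefore $\mD(B,\wh u)\to2$ in probability, which is the largest possible value.

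\subsection{Power-Law Frequencies}

Let $P_j=j^{-a}/2$ for a fixed $a\in(0,1]$, and take $\beta^2=1/\log p$ and $\lambda=p\beta^2$. Conditions (A2) and (A3) hold for large $p$, with $K=\sqrt2$. We have $w_j\asymp j^{-a}\log(j+1)$ and $\theta\to\infty$. Formula \eqref{rate} gives $\rho\asymp\min(1,p^a/n)$. Consistency is therefore possible exactly for vocabularies of size $o(n^{1/a})$.

\subsection{Loadings of Constant Size}

Take $r^2=1/2$ in Theorem \ref{t3}. Then $\nu(\alpha)=4-\alpha$ for $\alpha\le2$, and $\nu(\alpha)=1$ only for $\alpha\ge9/2$. With $q=1/p$, the large-sample risk is about $p^3/n$, compared with $p/n$ in Section 3.2. Thus allowing larger loadings can make the worst case polynomially harder.

\section{Conclusions}

We have replaced a sufficient condition for consistency in the probit factor model by matching upper and lower bounds that cover ultrahigh dimensions, weak factors and rare features. Three questions remain. First, our estimator uses $d$, $\beta$ and $\lambda$, and the tuning constants supplied by the proof are very conservative. A data-driven version and a numerical study are needed. Second, we treat a fixed number of Gaussian factors of comparable strength. Third, Theorem \ref{t3} identifies the exponent only for large $n$ and small $\kappa$, and we make no computational claim for its estimator. The smallest sample size that permits consistency under (A4) is still unknown.

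\section*{Appendix A. Proof of the Main Theoretical Results}

The symbol $\Lambda$ denotes a function of the form $Ce^{C\|z\|}$, evaluated at the value $z$ of the latent factor. Both $C$ and $\Lambda$ may change from line to line. All moments of $\Lambda$ under $N(0,I_d)$ are bounded by constants. We drop the subject index when it is not needed, and $u_1,\ldots,u_d$ is the standard basis of $\mR^d$.

\subsection*{Appendix A.1. Proof of Theorem 1}

There are four steps, one for each stage. Step 1 controls the effect of the estimated thresholds. Step 2 shows that the pilot has a small relative error. Step 3 shows that the refinement contracts, and Step 4 treats the individual rows. The tuning constants are chosen in the order $C_1,\epsilon,C_2,C_0$. In this proof, $C$ does not depend on the last three, while $C'$ may.

\step{1} Put $\delta_j=|\wh P_j-P_j|/\wh v_j^{1/2}$ and $R_j=v_j/\wh v_j$. By Lemma \ref{thr},
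\begin{equation}\label{a1}
E\delta_j^2\le C/n,\qquad R_j\le1+\delta_j/\wh v_j^{1/2}\le C(1+n\delta_j^2),\qquad \beta|\wh w_j^{1/2}-w_j^{1/2}|\le C\delta_j .
\end{equation}
Define
\[
\rho_0=\frac{p(1+\theta)}{n\theta^2},\qquad \wt p=p+n\|\delta\|^2,\qquad \wt\rho=\frac{\wt p(1+\theta)}{n\theta^2}.
\]
Then $E\wt\rho\le C\rho_0$ and $\|\delta\|^2\le\wt\rho\theta$. Also $\wt\rho\ge1/n$, because $\theta\le p$. At least half of the features have $w_j\le2\bar w$. Since $\lambda\le p\beta^2$, this gives
\begin{equation}\label{a2}
\min(1,\rho_0)\le4\rho .
\end{equation}

Until the end of Step 3, we condition on $\mN_1$ and assume $\wt\rho\le1/C_0$. By \eqref{a1}, both $|\wh\theta^{1/2}-\theta^{1/2}|$ and $\|(\wh W^{1/2}-W^{1/2})B\|_F$ are at most $C\|\delta\|$. For large $C_0$, it follows that
\begin{equation}\label{a3}
\theta/2\le\wh\theta\le2\theta,\qquad \beta^2\max_j\wh w_j\le C\theta/C_0,\qquad (\kappa\theta/2)I_d\preceq B^\top\wh WB\preceq2\theta I_d .
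\end{equation}
If $0\le x_j\le C\beta^2\wh w_j$, then $x_j\le C\wh v_j$ by Lemma \ref{probit}(a), and so $R_jx_j\le x_j+C\delta_jx_j^{1/2}$. For such $x_j$,
\begin{equation}\label{a4}
\sum_jx_j\le C\theta\quad\text{implies}\quad\sum_jR_jx_j\le C\theta .
\end{equation}

Let $\mu(z)=E(X\mid Z=z)$. For any $A$ with rows of norm at most $\beta$, put $\gamma_{A,j}(z)=\{F(\wh c_j,a_j;z)-\wh P_j\}/\wh v_j^{1/2}$. Then $G(A)=E\{\gamma_A(Z)\gamma_A(Z)^\top\}$ and $\gamma_0=0$. Lemma \ref{probit}(c) gives
\begin{equation}\label{a5}
|\mu_j-\gamma_{B,j}|\le\Lambda\delta_j,\qquad |\gamma_{A,j}-\gamma_{A',j}|\le\Lambda\wh w_j^{1/2}\|a_j-a_j'\|,\qquad \var(X_j\mid Z)\le\Lambda R_j .
\end{equation}
Write $G^*=G(B)$. It follows that
\begin{equation}\label{a6}
\|\mu\|^2\le\Lambda\theta,\qquad E(X_j^2\mid Z)\le\Lambda(1+n\delta_j^2),\qquad \|E\mu\mu^\top-G^*\|_F\le C\theta^{1/2}\|\delta\| .
\end{equation}
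By conditional independence, $EV$ is the off-diagonal part of $E\mu\mu^\top$. Since $G^*_{jj}\le C\wh w_j\|b_j\|^2$, we can fix $C_1$ so that $G^*\in\mM$.

Define $\err(A)=\min_O\|\wh W^{1/2}(A-BO)\|_F$, where $O$ is orthogonal. We claim that
\begin{equation}\label{a7}
\err\{\mT(M)\}\le C\theta^{-1/2}\|M-G^*\|_F\qquad\text{for every symmetric }M .
\end{equation}
Indeed, Lemma \ref{probit}(d) gives $(\wh w_j\wh w_k)^{1/2}|\sigma_{jk}-b_j^\top b_k|\le C|M_{jk}-G^*_{jk}|$. With $L_*=\wh W^{1/2}B$, we obtain $\|LL^\top-L_*L_*^\top\|_F\le C\|M-G^*\|_F$. Lemma 5.4 of \cite{Tu} states that, for any $p\times d$ matrices,
\begin{equation}\label{proc}
\min_O\|L-L_*O\|_F^2\le\frac{\|LL^\top-L_*L_*^\top\|_F^2}{2(\sqrt2-1)\lambda_{\min}(L_*^\top L_*)} .
\end{equation}
Projecting the rows onto the ball cannot increase their errors. This proves \eqref{a7}.

\step{2} We show that, for any $\epsilon\in(0,1)$, suitable $C_2$ and $C_0$ give
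\begin{equation}\label{a8}
P\big(\|\wh M-G^*\|_F>\epsilon\theta\big)\le C'\wt\rho .
\end{equation}
Fix $g\in\mR^p$ and condition on $Z$. Put $x=(g^\top\mu)^2+\sum_jg_j^2\mu_j^2$ and $y=\sum_jg_j^2\var(X_j\mid Z)$. Expand $g^\top Vg$ into its constant, linear and quadratic parts in $X-\mu$. These parts are orthogonal, so
\[
E\{(g^\top Vg)^2\mid Z\}\le x^2+8xy+2y^2\le4(g^\top\Omega g)^2,\qquad \Omega=\mu\mu^\top+\diag E(XX^\top\mid Z).
\]
By \eqref{a4}--\eqref{a6}, we have $\tr\Omega\le\Lambda\wt p$ and $\tr(\Omega M)\le\Lambda\theta(1+\theta)$ for $M\in\mM$. Put $a=\theta(1+\theta)/\wt p$, and let $E_M$ denote integration over an independent $g\sim N(0,aI_p+M)$. Since $E_M(g^\top\Omega g)^2\le3[\tr\{\Omega(aI_p+M)\}]^2$, we get
\begin{equation}\label{a9}
E\,E_M(g^\top Vg)^2\le C\theta^2(1+\theta)^2 .
\end{equation}
Moreover, $E_M(g^\top Vg)=\langle V,M\rangle$ because $\tr V=0$.

Let $\psi(x)=\log(1+x+L_0x^2)$ be the function of Lemma \ref{trunc}. Put $x_i=g^\top V_ig/t$ and
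\[
h(g)=\sum_{i\in\mN_2}\big\{\psi(x_i)-Ex_i-L_0Ex_i^2\big\},\qquad \zeta=\log E_0e^{h(g)},
\]
where $E$ integrates over the data only. We have $Ee^{h(g)}\le1$ for each $g$. Hence $E\zeta_+\le Ee^\zeta\le1$. The Kullback--Leibler divergence of $N(0,aI_p+M)$ from $N(0,aI_p)$ is at most $\tr M/(2a)\le C\wt p/(1+\theta)$. The variational inequality for relative entropy therefore gives
\[
E_Mh(g)\le C\wt p/(1+\theta)+\zeta\qquad\text{simultaneously for all }M\in\mM .
\]
Apply Lemma \ref{trunc} to each $x_i$, and use \eqref{a9} and $1+\theta\le2\wt p$. This yields
\[
f(M)\le\langle EV,M\rangle+C\theta^2\big\{C_2^{-1}+C_2\wt\rho(1+\zeta_+)\big\}\qquad\text{for all }M\in\mM .
\]

A lower bound is needed only at $G^*$. By \eqref{a9} and Jensen's inequality, $E\langle V,G^*\rangle^2\le C\theta^2(1+\theta)^2$. Since $\min(x,t)\ge x-x^2/(4t)$,
\[
f(G^*)\ge\langle EV,G^*\rangle-\theta^2(C/C_2+\zeta'),
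\]
where $\zeta'=\theta^{-2}|f(G^*)-Ef(G^*)|$ satisfies $E\zeta'^2\le C\wt\rho$. Also, $\|EV-G^*\|\le C\theta C_0^{-1/2}$ by \eqref{a3} and \eqref{a6}, and $\wh M-G^*$ has nuclear norm at most $C\theta$. Comparing the objective in \eqref{pilot} at $\wh M$ and $G^*$ now gives
\[
\|\wh M-G^*\|_F^2\le C\theta^2\big\{C_2^{-1}+C_2\wt\rho(1+\zeta_+)+C_0^{-1/2}+\zeta'\big\}.
\]
Choose $C_2$ and then $C_0$ large. Markov's inequality for $\zeta_+$ and $\zeta'^2$ proves \eqref{a8}.

\step{3} Condition also on $\mN_2$, and suppose that $\|\wh M-G^*\|_F\le\epsilon\theta$. Then $\|QG^*Q\|\le3\epsilon\theta$. Since $\Pi\preceq\wh M/(\epsilon\wh\theta)$, \eqref{a4} gives $\sum_kR_k\Pi_{kk}\le C/\epsilon$. Row $j$ of $V\Pi$ is $X_j\sum_{k\ne j}X_k\Pi_{k\cdot}$, a product of two conditionally independent factors. Therefore
\[
E\|V\Pi\|_F^2\le E\Big[\sum_jE(X_j^2\mid Z)\Big\{\sum_k\var(X_k\mid Z)\Pi_{kk}+\|\mu\|^2\Big\}\Big]\le C'\wt p(1+\theta).
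\]
Put $U=\bar V-G^*+\diag G^*$. Adding the bias bound in \eqref{a6}, we obtain
\begin{equation}\label{a10}
E\|U\Pi\|_F^2\le C'\theta^2\wt\rho .
\end{equation}

Write $\err_s=\err(A^{(s)})$ and $\Delta=G(A^{(s)})-G^*$. The argument of $\mT$ in Stage 3 equals
\[
G^*+(U-QUQ)+\{\diag\Delta-Q(\diag\Delta)Q\}+Q\Delta Q .
\]
Its distance from $G^*$ is at most $2\|U\Pi\|_F+\|\diag\Delta\|_F+\|Q\Delta Q\|_F$. Let $O$ attain $\err_s$, and put $\gamma=\gamma_{BO}$ and $\gamma'=\gamma_{A^{(s)}}-\gamma$. Then $E\gamma\gamma^\top=G^*$, $E\|\gamma'\|^2\le C\err_s^2$, and
\[
\Delta=E\big(\gamma'\gamma^\top+\gamma\gamma'^\top+\gamma'\gamma'^\top\big).
\]
The Cauchy--Schwarz inequality gives $|\Delta_{jj}|\le C\beta\wh w_j^{1/2}(E\gamma_j'^2)^{1/2}$ and $\|E(\gamma_j'Q\gamma)\|^2\le\|QG^*Q\|E\gamma_j'^2$. Summing over $j$,
\[
\|\diag\Delta\|_F\le C(\theta/C_0)^{1/2}\err_s,\qquad \|Q\Delta Q\|_F\le C(\epsilon\theta)^{1/2}\err_s+C\err_s^2 .
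\]
By \eqref{a7}, we conclude that $\err_0\le C\epsilon\theta^{1/2}$ and
\[
\err_{s+1}\le C\theta^{-1/2}\|U\Pi\|_F+C\big(\epsilon^{1/2}+C_0^{-1/2}+\theta^{-1/2}\err_s\big)\err_s .
\]
Take $\epsilon$ small and $C_0$ large. If $\|U\Pi\|_F\le\epsilon\theta$, induction shows that $\err_s\le2C\epsilon\theta^{1/2}$ and that the coefficient of $\err_s$ is at most $1/2$. The output then satisfies
\[
\err(A)\le C\theta^{-1/2}\|U\Pi\|_F+C\theta^{1/2}/n .
\]

Let $\mE$ be the event that $\wt\rho\le1/C_0$, $\|\wh M-G^*\|_F\le\epsilon\theta$ and $\|U\Pi\|_F\le\epsilon\theta$. Put $\eta^2=\{\err^2(A)+\|\delta\|^2\}/\theta$. Removing the conditioning in \eqref{a8} and \eqref{a10} bounds both $P(\mE^c)$ and $E\{\eta^2I(\mE)\}$ by $C'\rho_0$. Both are also bounded by constants. Hence \eqref{a2} gives
\begin{equation}\label{a11}
P(\mE^c)\le C'\rho,\qquad E\{\eta^2I(\mE)\}\le C'\rho .
\end{equation}
For small $\epsilon$ and large $C_0$, \eqref{a3} also shows that on $\mE$, for every $j$,
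\begin{equation}\label{a12}
\|\wh W^{1/2}A\|_F^2\le C\theta,\qquad \sum_{k\ne j}\wh w_ka_ka_k^\top\succeq(\theta/C)I_d .
\end{equation}

\step{4} Condition on the first three subsamples, and suppose that $\mE$ holds. Let $O$ attain $\err(A)$. Replacing $B$ by $BO$ does not change the law of $Y$, so we take $O=I_d$. By \eqref{a12} and Lemma \ref{probit}(d), the objective in \eqref{final} is strongly convex with modulus $\wh w_j^{1/2}\theta/C$. Hence $\|\wh b_j-b_j\|\le C\|\nabla_j\|/(\wh w_j^{1/2}\theta)$, where
\[
\nabla_j=\sum_{k\ne j}\wh w_k^{1/2}a_k\big\{g_{jk}(b_j^\top a_k)-\bar V'_{jk}\big\}.
\]
By Lemma \ref{probit}(d) and \eqref{a5},
\[
|g_{jk}(b_j^\top a_k)-EV_{jk}|\le C\wh w_j^{1/2}\|b_j\|\big(\wh w_k^{1/2}\|a_k-b_k\|+\delta_k\big)+C\delta_j\big(\wh w_k^{1/2}\|b_k\|+\delta_k\big).
\]
Thus $\|E\nabla_j\|\le C\theta(\wh w_j^{1/2}\|b_j\|\eta+\delta_j)$. Next, use conditional independence, \eqref{a6}, and \eqref{a4} with $x_k=\wh w_k\|a_k\|^2$. They give
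\[
E\|\nabla_j-E\nabla_j\|^2\le n_0^{-1}E\Big\|X_j\sum_{k\ne j}\wh w_k^{1/2}a_kX_k\Big\|^2\le C(1+n\delta_j^2)\theta(1+\theta)/n .
\]
If $\wh w_j\ge w_j/4$, we therefore have
\[
E\|\wh b_j-b_j\|^2\le C\eta^2\|b_j\|^2+C(1+n\delta_j^2)\frac{1+\theta}{n\theta w_j}.
\]
If $\wh w_j<w_j/4$, then \eqref{a1} gives $\|\wh b_j-b_j\|^2\le4\beta^2\le C\delta_j^2/w_j$, so the same bound holds. Take expectations using \eqref{a1} and \eqref{a11}. Together with the trivial bound $4\beta^2$, this proves the theorem. \qed

\subsection*{Appendix A.2. Proof of Theorem 2}

Step 1 deduces the upper bound from Theorem \ref{t1}. Step 2 constructs a family of loading matrices, and Step 3 shows that its members are hard to distinguish.

\step{1} Since $\mD\le2d$, we may assume $\rho<1$, so that $\sum_j\chi_j=\lambda\rho$. Summing Theorem \ref{t1} over $j$ gives
\begin{equation}\label{a13}
E\big\{\|\wh B-BO\|_F^2I(\mE)\big\}\le C\lambda\rho .
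\end{equation}
Moreover, $\mD(B,\wh B)\le2\|(I_p-H_{\wh B})H_B\|_F^2\le2\|\wh B-BO\|_F^2/(\kappa\lambda)$. As $P(\mE^c)\le C\rho$, the upper bound follows.

\step{2} Order the features so that $w_1\ge\cdots\ge w_p$. Taking $C_0\ge6d$ in (A3) gives $w_1\le p\bar w/(6d)$ and $p\ge6d$. Let $T=\{1,\ldots,\lfloor p/2\rfloor\}$, and let $S$ be its complement. Assign the vectors $\{\lambda/(2p)\}^{1/2}u_k$, $1\le k\le d$, cyclically to the rows in $T$. Each direction receives at least $p/(6d)$ rows, of total weight at least $d^{-1}\sum_{j\in T}w_j-w_1\ge p\bar w/(6d)$. These rows alone give both lower bounds in (A1).

We have $\sum_{j\in S}\chi_j\ge\lambda\rho/2$. For a small constant $a_0\le1/2$, we can therefore choose $\eta_j\ge0$ with
\[
\eta_j^2\le a_0\chi_j,\qquad \sum_{j\in S}\eta_j^2=a_0\lambda\rho/2 .
\]
For $\omega\in\{-1,1\}^S$, complete $B_\omega$ by setting $b_j=\omega_j\eta_ju_1$ for $j\in S$. Since $w_j\le2\bar w$ on $S$, we have $\tr(B_\omega^\top B_\omega)\le\lambda$ and $\tr(B_\omega^\top WB_\omega)\le\theta$. Thus $B_\omega\in\mathcal B$.

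\step{3} Apply Lemma \ref{reflect} with the first coordinate reflected. Lemma \ref{probit}(b) and (e) give $h_k^2\le\Lambda w_k\|b_k\|^2$. Hence changing the sign $\omega_j$ changes the law of one subject by
\begin{equation}\label{a14}
\Hel^2\le Cw_j\eta_j^2\min(1,\theta)\le Ca_0/n .
\end{equation}
For small $a_0$, Lemma \ref{assouad} bounds the minimax risk below by $\rho/C$. The last assertion of the theorem follows because $\mD$ is bounded. \qed

\subsection*{Appendix A.3. Proof of Theorem 3}

We use the notation of Appendix B.3. In particular, $x\lessapprox y$ means that $x\le\{\log(1/q)\}^Cy$ for small $q$. Steps 1--3 prove the upper bound. They construct a pilot, form groups of nearly identical features, and invert the moment equations of these groups. Step 4 proves the lower bound.

Fix $\gamma>0$ with $(d+4)\gamma<\min(\epsilon,\alpha)$. Write $\vartheta=(c_j,b_j)_{j\le p}$, and let $\|\vartheta\|_\infty$ be the largest Euclidean norm of its $p$ blocks.

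\step{1} Use half of the sample to compute the empirical versions $\wh P_{jk}$ of $P_{jk}=E(Y_jY_k)$, including $j=k$. Let $\wt\vartheta$ be any parameter satisfying (A4) with $|\wh P_{jk}/P_{jk}(\wt\vartheta)-1|\le q^{2\gamma}$ for all $j,k$. If there is none, return an arbitrary subspace.

By Lemma \ref{tails}(a), $P_{jk}\ge q^{2/\tau^2+o(1)}$. Chernoff's inequality shows that the true parameter qualifies, except with probability at most
\[
2p^2\exp\big(-nq^{2/\tau^2+4\gamma+o(1)}\big)\le1/n .
\]
This exceptional event adds at most $2d/n$ to the risk, and we work on its complement.

The marginal probabilities give $|\wt c_j-c_j|\lessapprox q^{2\gamma}$. We have $\partial_\sigma\log\ell\ge1/2$ by Lemma \ref{tails}(b), and the threshold derivatives of $\log\ell$ are $\lessapprox1$ in absolute value by Lemma \ref{smooth}. Hence $|\wt b_j^\top\wt b_k-b_j^\top b_k|\lessapprox q^{2\gamma}$ for $j\ne k$. The diagonal differences are at most one, and $p^{-1/2}\le q^{2\gamma}$. By \eqref{proc}, after a rotation of $B$, we have $\|\wt B-B\|_F\lessapprox p^{1/2}q^{2\gamma}$. For each $j$,
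\[
(\kappa p)^{1/2}\|\wt b_j-b_j\|\le\|\wt B\wt b_j-Bb_j\|+\|\wt B-B\|_F\lessapprox p^{1/2}q^{2\gamma}.
\]
Consequently $\|\wt\vartheta-\vartheta\|_\infty\le q^\gamma$ for small $q$.

\step{2} Partition the range of $(c_j,b_j)$ into $O(q^{-(d+1)\gamma})$ cells of diameter at most $q^\gamma$. Put $m_0=\lceil pq^{(d+2)\gamma}\rceil\ge q^{-\gamma}$. Call a cell heavy if it contains more than $m_0$ pilot points. Only $o(p)$ points lie outside the heavy cells. The pilot loadings in heavy cells therefore have Gram matrix at least $(\kappa p/2)I_d$.

We can thus choose successively $d$ pilot points $(\bar c_a,\bar b_a)$ in heavy cells, such that each $\bar b_a$ is at distance at least $(\kappa/2)^{1/2}$ from the span of its predecessors. The matrix $\bar B=(\bar b_1,\ldots,\bar b_d)^\top$ has a bounded inverse. Let $S_a$ consist of $m_0+1$ features in the cell of the $a$th point. These sets are disjoint. Obtain $\vartheta^\circ$ from $\wt\vartheta$ by moving every feature in $S_a$ to $(\bar c_a,\bar b_a)$.

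Write $N_T=\sum_{k\in T}Y_k$. We use three kinds of statistics $f$, each with a scale $J_f$.
\begin{enumerate}
\item[(i)] For each $j$, take $f=Y_j$ and $J_f=q$.
\item[(ii)] For each $a$, let $f$ be the average of $I(N_T\ge2)$ over all subsets $T\subset S_a$ of size $m'$. Here $m'$ and $J_f=\partial_s\Xi_{m'}$ are given by Lemma \ref{tails}(c) at $(\bar c_a,\|\bar b_a\|^2)$.
\item[(iii)] For each $j$ and $a$, let $f$ be the average of $I(Y_j=1,N_T\ge1)$ over all subsets $T\subset S_a\setminus\{j\}$ of size $m$. Here $m$ and $J_f=\partial_\sigma\Psi_m$ are given by Lemma \ref{tails}(b) at $(c_j^\circ,\bar c_a,\bar b_a^\top b_j^\circ,\|\bar b_a\|^2)$.
\end{enumerate}
In all cases $\mI_{m_0}\lessapprox J_f$ and $E_{\vartheta^\circ}f\le4J_f$. By Lemma \ref{smooth}, $Ef\le8J_f$ throughout any $O(q^\gamma)$ neighbourhood of $\vartheta^\circ$ in $\mathcal K$.

Let $\bar f$ be the average of $f$ over the other half of the sample. Let $\wh\vartheta$ minimize $\max_f|E_{\vartheta'}f-\bar f|/J_f^{1/2}$ over $\vartheta'\in\mathcal K$ with $\|\vartheta'-\wt\vartheta\|_\infty\le q^\gamma$. Denote the value of this criterion at the true parameter by $\xi$. There are $O(p)$ statistics with values in $[0,1]$, and $n\mI_{m_0}\ge n\mI_1\ge1$. Bernstein's inequality and the definition of $\wh\vartheta$ give, conditionally on the pilot,
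\begin{equation}\label{a15}
E\xi^2\lessapprox1/n,\qquad |E_{\wh\vartheta}f-E_\vartheta f|\le2J_f^{1/2}\xi\quad\text{for all }f .
\end{equation}

\step{3} Rotate the true $B$ so that $\|\wh B-B\|_F$ is minimal. Then $B^\top\wh B$ is symmetric. Since $B^\top B\succeq\kappa pI_d$, this rotation moves each row by $O(q^\gamma)$. It leaves \eqref{a15} unchanged. Put $\Delta_j=\wh b_j-b_j$, let $\bar\Delta_a$ be the average of $\Delta_j$ over $S_a$, and set
\[
x=\mI_{m_0}^{-1/2}\xi+q^\gamma\|\wh\vartheta-\vartheta\|_\infty .
\]
By Lemma \ref{smooth}, $E_{\wh\vartheta}f-E_\vartheta f$ equals the derivative of $Ef$ at $\vartheta^\circ$ in the direction $\wh\vartheta-\vartheta$, up to an error $\lessapprox J_fx$. At $\vartheta^\circ$ the features in $S_a$ are exchangeable, so this derivative involves their perturbations only through the average. Omitting one feature changes the average by at most $2\|\wh\vartheta-\vartheta\|_\infty/m_0\le2x$.

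Now apply \eqref{a15} to the three kinds in turn. Kind (i) gives $|\wh c_j-c_j|\lessapprox x$. By Lemma \ref{smooth}, the thresholds then contribute $\lessapprox J_fx$ to the other derivatives. For kind (ii), the loadings contribute $2J_f\bar b_a^\top\bar\Delta_a$. Hence $|\bar b_a^\top\bar\Delta_a|\lessapprox x$. For kind (iii), they contribute, up to the error just described,
\[
J_f\big(\bar b_a^\top\Delta_j+\bar\Delta_a^\top b_j^\circ\big)+2(\partial_s\Psi_m)\,\bar b_a^\top\bar\Delta_a .
\]
The gradient with respect to the common loading is $J_fb_j^\circ+2(\partial_s\Psi_m)\bar b_a$, and its norm is $\lessapprox J_f$ by Lemma \ref{smooth}. Since $\|\bar b_a\|^2\ge\kappa/2$, we have $|\partial_s\Psi_m|\lessapprox J_f$. Therefore
\[
|\bar b_a^\top\Delta_j+\bar\Delta_a^\top b_j^\circ|\lessapprox x\qquad\text{for all }j\text{ and }a .
\]

Put $\Gamma=-\bar B^{-1}(\bar\Delta_1,\ldots,\bar\Delta_d)^\top$. The last display says that $\|\Delta_j-\Gamma b_j^\circ\|\lessapprox x$. Averaging over each $S_a$ gives $\|\Gamma+\Gamma^\top\|\lessapprox x$. Since $\|\Gamma\|\le C\|\wh\vartheta-\vartheta\|_\infty$, we also have $\|\Delta_j-\Gamma b_j\|\lessapprox x$. With $\Sigma_B=B^\top B/p$, the symmetry of $B^\top(\wh B-B)$ now yields $\|\Sigma_B\Gamma+\Gamma\Sigma_B\|\lessapprox x$. Taking the inner product with $\Gamma$ and using $\Sigma_B\succeq\kappa I_d$, we obtain $\|\Gamma\|\lessapprox x$.

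Hence $\|\wh\vartheta-\vartheta\|_\infty\lessapprox x$. For small $q$, the second term of $x$ can be absorbed into the left side. Thus
\[
E\,\mD(B,\wh B)\le CE\|\wh\vartheta-\vartheta\|_\infty^2\lessapprox(n\mI_{m_0})^{-1}.
\]
A union bound gives $\mI_p\le\lceil p/m_0\rceil\mI_{m_0}$, and $\mI_p=q^{\nu(\alpha)+o(1)}$ by Lemma \ref{tails}(a). Since $(d+2)\gamma<\epsilon$, part (1) follows.

\step{4} Set every threshold equal to $c_q=-\Phi^{-1}(q)$. By continuity, choose a small $a>0$ such that $\sigma_a=-r^2\cos2a$ satisfies $\nu(\alpha,\sigma_a)\ge\nu(\alpha)-\epsilon/4$. Split the features into halves $S$ and $T$. Assign to $T$, cyclically, the $2(d-1)$ vectors
\[
\mathcal V=\big\{r(u_1\cos a\pm u_k\sin a):2\le k\le d\big\}.
\]
These rows give (A4) when $\kappa$ is small enough in terms of $a$. For $j\in S$, put
\[
b_j=-(r^2-\eta^2)^{1/2}u_1+\omega_j\eta u_2,\qquad \omega_j=\pm1,\qquad \eta^2=n^{-1}q^{-\nu(\alpha)+\epsilon/2}.
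\]
The condition on $n$ implies $p\eta^2\le q^{\nu(\alpha)}$. For small $q$, we have $b_j^\top b\le\sigma_a$ for all $j\in S$ and $b\in\mathcal V$.

Apply Lemma \ref{reflect} with the second coordinate reflected. For $k\in S$, Lemma \ref{probit}(e) gives $h_k^2\le C\eta^2\|z\|^2$. Let $F_j^\pm$ be the two possible response functions of feature $j$. The inequality $w(y)\le C(1+y^2)\Phi(y)$ also gives
\[
h_j^2\le C\eta^2(c_q^2+\|z\|^2)^2(F_j^++F_j^-).
\]
For $k\in T$, we have $h_k^2\le2|F_k(z)-F_k(z^\dagger)|\le4\sum_{b\in\mathcal V}F(c_q,b;z)$. For a large constant $C$, the region $\|z\|^2>C\log(1/q)$ contributes at most $\eta^2q^{\nu(\alpha)}$ to the bound of Lemma \ref{reflect}. Elsewhere we use $\min(1,pF)\le2\{1-(1-F)^p\}$ and the monotonicity of $\Psi_p$ in $\sigma$. Changing one sign therefore changes the law of a subject by
\[
\Hel^2\lessapprox\eta^2\big\{\Psi_p(c_q,c_q,\sigma_a,r^2)+p\eta^2+q^{\nu(\alpha)}\big\}\le n^{-1}q^{\epsilon/4+o(1)}.
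\]
Lemma \ref{assouad}, with $\lambda=p$, bounds the risk below by a constant multiple of $\eta^2$. This proves part (2). \qed

\subsection*{Appendix A.4. Proof of Theorem 4}

Step 1 proves the upper bound. Steps 2 and 3 prove the two terms of the lower bound.

\step{1} Halving the sample changes $\rho$ by at most a constant factor. We work on $\mE$ and replace $(B,Z_i)$ by $(BO,O^\top Z_i)$. This is allowed because $O$ is independent of subject $i$. At $z=Z_i$, the left side of \eqref{score} is
\[
Z_i+A^\top\wh W^{1/2}\{\gamma_A(Z_i)-\mu(Z_i)\}-A^\top\wh W^{1/2}\{X_i-\mu(Z_i)\}.
\]
By \eqref{a5}, \eqref{a11} and \eqref{a12}, the second term is $O_p(\theta\rho^{1/2})$. By \eqref{a4} and \eqref{a5}, the third is $O_p(\theta^{1/2})$. On any fixed ball, Lemma \ref{probit}(b) and \eqref{a12} bound the Jacobian of \eqref{score} below by a constant multiple of $\theta I_d$. Since $Z_i=O_p(1)$ and $\rho+\theta^{-1}\to0$, convexity gives $\|\wh Z_i-Z_i\|=O_p(\rho^{1/2}+\theta^{-1/2})$. The upper bound follows from \eqref{a13} and
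\[
\|\wh B\wh Z_i-BZ_i\|\le\|\wh B-B\|_F\|\wh Z_i\|+\lambda^{1/2}\|\wh Z_i-Z_i\| .
\]

\step{2} Fix $B\in\mathcal B$, and put $h=a_0(1+\theta)^{-1/2}u_1$ with $a_0$ small. For $\|z\|\le1$, Lemma \ref{probit}(b) and (e) show that the laws of the data given $Z_i=z$ and $Z_i=z+h$ have $\Hel^2\le Ca_0^2\le1/4$. The two conditional probabilities of an error of at least $\|Bh\|/2$ therefore sum to at least $1/2$. Integrate over $\|z\|\le1$ and use $\|Bh\|^2\ge\kappa\lambda\|h\|^2$. This gives the term $(1+\theta)^{-1}$.

\step{3} Use the family of Appendix A.2 with uniformly distributed signs. Condition on $Z_i=z$ with $z_1\ge1$ and $\|z\|\le2$. By \eqref{a14}, changing $\omega_j$ changes the law of all the data by $\Hel^2\le Ca_0+Cw_j\eta_j^2\le1/4$, for small $a_0$. Hence the sign of $\wt y_j$ differs from $\omega_j$ with probability at least $1/4$. Each such mistake costs at least $\eta_j^2$ in squared error. The $\eta_j^2$-weighted proportion of mistakes lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. Since $\sum_{j\in S}\eta_j^2=a_0\lambda\rho/2$, integrating over $z$ gives the term $\rho$. \qed

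\section*{Appendix B. Verification Details}

For laws on a finite set, write $\Hel^2(P,P')=\sum_y\{P(y)^{1/2}-P'(y)^{1/2}\}^2$. This quantity is at most 2 and is subadditive over products. The total variation distance is at most $\Hel$.

\subsection*{Appendix B.1. Probit and Truncation Inequalities}

\begin{lemma}\label{probit}
Let $\|b\|,\|b'\|\le\beta\le r$ and $\beta|c|,\beta|c'|\le K$. Put $x=(b^\top z-c)/(1-\|b\|^2)^{1/2}$.
\begin{enumerate}
\item[(a)] For all real $y$, $\phi(y)/v(y)\asymp1+|y|$ and $w(y)\le1$. Hence $\beta\phi(c)\le Cv(c)$ and $\beta^2w(c)\le Cv(c)$.
\item[(b)] $\exp\{-C(1+\|z\|^2)\}\le\phi(x)/\phi(c)\le e^{K\|z\|}$, and $w(x)\le\Lambda w(c)$.
\item[(c)] $|F(c,b;z)-F(c',b;z)|\le\Lambda|\Phi(c)-\Phi(c')|$ and $|F(c,b;z)-F(c,b';z)|\le\Lambda\phi(c)\|b-b'\|$. Also $v(x)\le\Lambda v(c)$.
\item[(d)] $\partial_\sigma\ell(c,c';\sigma)\asymp\phi(c)\phi(c')$ for $|\sigma|\le\beta^2$.
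\item[(e)] For any $y<y'$, the Bernoulli laws with means $\Phi(y)$ and $\Phi(y')$ have $\Hel^2\le(y'-y)^2\max_{[y,y']}w/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim in (a) is Mills' ratio. The second holds because $\phi(y)$ is the covariance of a standard normal variable with the indicator that it exceeds $y$. Part (b) follows from (a) and
\[
-2K\|z\|\le x^2-c^2\le(K+\|z\|)^2/(1-r^2).
\]
For (c), the derivative of $F$ with respect to $\Phi(-c)$ is $\phi(x)/\{(1-\|b\|^2)^{1/2}\phi(c)\}$. Also $\|\nabla_bx\|\le C(1+\|z\|)$, because $|c|\|b\|\le K$. Now use (b). Taking $b'=0$ and using (a) gives $F\le\Lambda\Phi(-c)$ and $1-F\le\Lambda\Phi(c)$, which prove the last claim of (c).

For (d), $\partial_\sigma\ell$ is the bivariate normal density, so
\[
\frac{\partial_\sigma\ell(c,c';\sigma)}{\phi(c)\phi(c')}=\frac1{\sqrt{1-\sigma^2}}\exp\bigg\{\frac{2\sigma cc'-\sigma^2(c^2+c'^2)}{2(1-\sigma^2)}\bigg\}.
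\]
The exponent is bounded. For (e), the curve $y\mapsto(\Phi(y)^{1/2},\Phi(-y)^{1/2})$ has speed $w(y)^{1/2}/2$.
\end{proof}

\begin{lemma}\label{thr}
The three bounds in \eqref{a1} hold under (A2).
\end{lemma}

\begin{proof}
Drop the index $j$, and let $P'$ be the estimate before projection. The projection decreases the error and increases $\wh v$. Hence
\[
\delta^2\le\frac{(P'-P)^2}{P'(1-P')}=\frac{P^2}{P'}+\frac{(1-P)^2}{1-P'}-1 .
\]
A binomial $(n_0,P)$ variable $N$ satisfies $E(1+N)^{-1}\le\{(n_0+1)P\}^{-1}$. Therefore $E\delta^2\le1/(n_0+1)$. The bound on $R_j$ follows from $|v-\wh v|\le|P-\wh P|$ and $\wh v\ge1/(Cn)$.

As a function of the probability, $w^{1/2}$ has derivative $c/v^{1/2}-\phi(c)(1-2P)/(2v^{3/2})$. Between $P$ and $\wh P$, its absolute value is at most $C/(\beta v^{1/2})$. By concavity, the variance at $(1-y)\wh P+yP$ is at least $(1-y)\wh v$. Integrating over $y\in[0,1]$ gives the third bound.
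\end{proof}

The next inequality is a one-sided relative of the truncation inequalities in \cite{CG} and \cite{Zhi}.

\begin{lemma}\label{trunc}
There is an absolute constant $L_0\ge1$ such that $\psi(x)=\log(1+x+L_0x^2)$ satisfies $\min(Ex,1)\le E\psi(x)$ for every quadratic form $x$ in a Gaussian vector.
\end{lemma}

\begin{proof}
Put $y=Ex^2/4$. Gaussian hypercontractivity gives $Ex^4\le81(Ex^2)^2$ \cite{Janson}. By the Paley--Zygmund inequality, $P(x^2\ge y)\ge1/144$. Choose $L_0$ with $\log\{(L_0+2)/3\}=288$. Using $1+x+x^2\le3\max(1,x^2)$ and the concavity of the logarithm, we get
\[
\psi(x)\ge\log(1+x+x^2)+288\min(1,x^2).
\]
The last term has mean at least $2\min(1,y)$. If $y\le1$, conclude by using $\log(1+x+x^2)\ge\min(x,1)\ge x-x^2/4$. If $y>1$, use $\log(1+x+x^2)\ge-1$.
\end{proof}

\subsection*{Appendix B.2. Tools for the Lower Bounds}

\begin{lemma}\label{reflect}
Let $z\mapsto z^\dagger$ change the sign of one coordinate. Put $F_k(z)=F(c_k,b_k;z)$, and let $h_k^2(z)$ be the value of $\Hel^2$ between the Bernoulli laws with means $F_k(z)$ and $F_k(z^\dagger)$. Let $P$ be the law of $Y$, and let $P'$ be its law after $b_j$ is replaced by $b_j^\dagger$. Then
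\[
\Hel^2(P,P')\le2E\Big[h_j^2(Z)\min\Big\{2,\sum_{k\ne j}h_k^2(Z)\Big\}\Big].
\]
\end{lemma}

\begin{proof}
Fix $y\in\{0,1\}^p$. Let $f$ and $g$ be the conditional probabilities, given $Z$, of its $j$th coordinate and of its other coordinates. Let $f'$ and $g'$ be the same functions at $Z^\dagger$. Since $Z$ and $Z^\dagger$ have the same law,
\[
P(y)\pm P'(y)=\tfrac12E\{(f\pm f')(g\pm g')\}.
\]
By the Cauchy--Schwarz inequality,
\[
\frac{\{P(y)-P'(y)\}^2}{P(y)+P'(y)}\le\frac12E\bigg\{\frac{(f-f')^2}{f+f'}\cdot\frac{(g-g')^2}{g+g'}\bigg\}.
\]
Sum over $y$ and use $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$.
\end{proof}

We also need the following form of Assouad's lemma; see \cite{Tsy} for the general method.

\begin{lemma}\label{assouad}
Let $B_\omega$, $\omega\in\{-1,1\}^S$, satisfy $\|B_\omega\|^2\le\lambda$. Suppose that the rows outside $S$ are fixed and have Gram matrix at least $\kappa\lambda I_d$. Suppose that row $j\in S$ depends only on $\omega_j$, with its two values at distance $2\eta_j$. If changing any one sign changes the law of a subject by $\Hel^2\le1/(4n)$, then every estimator satisfies
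\[
\max_\omega E\,\mD(B_\omega,\wt B)\ge(C\lambda)^{-1}\sum_{j\in S}\eta_j^2 .
\]
\end{lemma}

\begin{proof}
For two members $B,B'$ of the family, write $(I_p-H_B)B'=B'-B\Gamma$. The common rows give $\|B'-B\Gamma\|_F^2\ge\kappa\lambda\|I_d-\Gamma\|_F^2$. Hence
\[
\|B'-B\|_F\le(1+\kappa^{-1/2})\|(H_{B'}-H_B)B'\|_F\le C\{\lambda\mD(B,B')\}^{1/2}.
\]
Let $\wh\omega$ minimize $\mD(B_\omega,\wt B)$. Since $\mD^{1/2}$ obeys the triangle inequality,
\[
\mD(B_\omega,\wt B)\ge\tfrac14\mD(B_\omega,B_{\wh\omega})\ge(C\lambda)^{-1}\sum_{j\in S}\eta_j^2I(\wh\omega_j\ne\omega_j).
\]
Neighbouring sample laws are within total variation $1/2$. Under uniformly distributed signs, each indicator therefore has mean at least $1/4$.
\end{proof}

\subsection*{Appendix B.3. Probabilities of Rare Events}

Here $q\to0$, and constants may also depend on $\alpha$ and $\epsilon$. Put $c_q=-\Phi^{-1}(q)$. All thresholds satisfy $q\le\Phi(-c)\le2q$, so they equal $c_q+O(1/c_q)$. Let $\mathcal K$ be the convex set of parameters with such thresholds and with $\max_j\|b_j\|\le r$.

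Let $e_0,\ldots,e_m$ be jointly normal, with mean zero and unit variances. Suppose that $e_0$ has correlation $\sigma$ with each of the others, and that any two of the others have correlation $s$. We assume $|\sigma|\le r^2$ and $\sigma^2\le s\le r^2$. Define
\[
\Psi_m(c,c',\sigma,s)=P\Big(e_0>c,\ \max_{1\le k\le m}e_k>c'\Big),\qquad
\Xi_m(c',s)=P\Big\{\sum_{k=1}^mI(e_k>c')\ge2\Big\},
\]
and put $\mI_m=\Psi_m(c_q,c_q,-r^2,r^2)$. Note that $\mI_m\le\min(q,mq^2)$.

We use three classical facts. Slepian's inequality \cite{Slepian} says that a normal distribution function increases with each correlation. Plackett's identity \cite{Plackett} says that the derivative of a normal density with respect to the $(k,l)$ correlation equals its mixed derivative in coordinates $k$ and $l$. Gaussian isoperimetry \cite{Borell} implies that, if a $1$-Lipschitz function of a standard normal vector has distribution function $G$ and a continuous density $g$, then $g\ge\phi\{\Phi^{-1}(G)\}$.

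\begin{lemma}\label{tails}
The following statements hold for small $q$.
\begin{enumerate}
\item[(a)] $\Psi_m$ increases with $\sigma$, and $\Psi_m\ge\mI_m$. For fixed $\alpha\ge0$ and $\sigma$, and $p=\lceil q^{-\alpha}\rceil$, we have $\Psi_p(c_q,c_q,\sigma,r^2)=q^{\nu(\alpha,\sigma)+o(1)}$, where
\[
\nu(\alpha,\sigma)=1+\min_t\bigg[\frac{(t-\sigma)^2}{r^2-\sigma^2}+\bigg\{\frac{(1-t)_+^2}{\tau^2}-\alpha\bigg\}_+\bigg].
\]
This function is continuous, and $\nu(\alpha,-r^2)=\nu(\alpha)$.
\item[(b)] $\Psi_1\le2\partial_\sigma\Psi_1$. For each $m_0$, there is $m\le m_0$ with $\mI_{m_0}\lessapprox\Psi_m\le2\partial_\sigma\Psi_m$.
\item[(c)] For each $m_0\ge2$, there is $2\le m'\le m_0$ with $\Xi_{m'}\le4\partial_s\Xi_{m'}$ and $\mI_{m_0}\lessapprox\partial_s\Xi_{m'}$.
\end{enumerate}
The integers $m$ and $m'$ may depend on the arguments, but the bounds in (b) and (c) are uniform.
\end{lemma}

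\begin{proof}
Given $e_0=x$, the maximum of $e_1,\ldots,e_m$ equals $\sigma x+M_m$. Here $M_m$ is the maximum of $m$ centred equicorrelated normal variables with variance $v=1-\sigma^2$. Let $g_m$ and $\bar G_m$ be its density and survival function, and put $y_0=c'-\sigma c>0$.

The ratio $g_m(y)/g_1(y)$ is $m$ times the probability that the other variables are below $y$, given that the first equals $y$. This probability increases with $y$, an observation that goes back to \cite{Ylv}. Hence
\[
g_m(y)/\bar G_m(y)\le g_1(y)/\bar G_1(y)\le y_+/v+v^{-1/2}.
\]
Now $\Psi_m=\int_0^\infty\phi(c+h)\bar G_m(y_0-\sigma h)\,dh$. If $\sigma>0$, then $\sigma y_0/v=c\sigma/(1+\sigma)+o(1)\le c/2$. For either sign of $\sigma$, the integrand is thus at most $\phi(c)\bar G_m(y_0)e^{-h(c/2-C)}$. For $h\le1/c$, it is at least $\phi(c)\bar G_m(y_0)/C$. Therefore
\begin{equation}\label{b1}
\phi(c)\bar G_m(y_0)/(Cc)\le\Psi_m\le\phi(c)\bar G_m(y_0).
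\end{equation}

(a) Write $\Psi_m=\Phi(-c)-P(-e_0<-c,\ \max_ke_k\le c')$. By Slepian's inequality, $\Psi_m$ increases with $\sigma$ and decreases with $s$. It also decreases with the thresholds, so $\Psi_m\ge\mI_m$. When $c=c'=c_q$ and $s=r^2$, conditioning on the common factor gives
\[
\bar G_p(y_0)\asymp E\min\big[1,\ p\,\Phi\{-c_q(1-t)/\tau\}\big],\qquad t\sim N\big(\sigma,(r^2-\sigma^2)/c_q^2\big).
\]
Since $c_q^2/2\sim\log(1/q)$, Laplace's method and \eqref{b1} give the stated exponent. For $\sigma=-r^2$, the convex function in brackets is minimized at $t=0$, $t=1-\tau\sqrt\alpha$ and $t=-r^2$ in the three ranges of \eqref{nu}, respectively. Substitution gives $\nu(\alpha)$.

(b) By Plackett's identity, $\partial_\sigma\Psi_m$ is the joint density of $(e_0,\max_{k\ge1}e_k)$ at $(c,c')$. It equals $\phi(c)g_m(y_0)$. If $\bar G_m(y_0)\le1/2$, isoperimetry gives $g_m(y_0)\ge\bar G_m(y_0)/2$. Then $\Psi_m\le2\partial_\sigma\Psi_m$ by \eqref{b1}. This applies to $m=1$. Take the largest $m\le m_0$ with $\bar G_m(y_0)\le1/2$. If $m=m_0$, use (a). Otherwise $\bar G_m(y_0)\ge\bar G_{m+1}(y_0)/2>1/4$, and \eqref{b1} gives $\mI_{m_0}\le q\lessapprox\Psi_m$.

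(c) Put $\iota=(1-s)/\{2(1+s)\}$ and $m'=\min(m_0,\lceil q^{-\iota}\rceil)$. Let $N$ count the exceedances among $e_3,\ldots,e_{m'}$, and let $\varphi$ be the density of $(e_1,e_2)$ at $(c',c')$. Plackett's identity gives
\[
\partial_s\Xi_{m'}=\binom{m'}2\varphi\,E\big\{I(N=0)-I(N=1)\mid e_1=e_2=c'\big\}.
\]
Under this conditioning, the common component of the $e_k$ has mean $2sc'/(1+s)$ and variance at most one. With probability tending to one, it is within $c_q^{1/2}$ of its mean. Each remaining variable then exceeds $c'$ with conditional probability $q^{(1-s)/(1+s)^2+o(1)}$. Since $(1-s)/(1+s)^2-\iota\ge\tau^4/8$, the conditional probability of $N=0$ tends to one uniformly. Hence $\partial_s\Xi_{m'}\ge\binom{m'}2\varphi/2$.

A union bound and the first claim of (b) give $\Xi_{m'}\le2\binom{m'}2\varphi$. Finally, $\varphi\ge q^{2/(1+s)}/C$, so $m'^2\varphi\ge\min(q,m_0q^2)/C\ge\mI_{m_0}/C$.
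\end{proof}

\begin{lemma}\label{smooth}
Let $P(\vartheta)$ be the probability of $\{Y_j=1,N_T\ge1\}$, where $T\ne\emptyset$ and $j\notin T$, or of $\{N_T\ge2\}$, where $|T|\ge2$. On $\mathcal K$, the sum of the absolute values of all its first and second partial derivatives is $\lessapprox P(\vartheta)$, uniformly in $T$. In particular, $|\log P(\vartheta)-\log P(\vartheta')|\lessapprox\|\vartheta-\vartheta'\|_\infty$.
\end{lemma}

\begin{proof}
Given $Z=z$, the probability $h$ of the event is multilinear in the $F_k(z)$. Its derivatives are expectations of differences of the event's indicator. On the event, at most two of the variables equal to one are pivotal. A mixed second difference at $Y_k=Y_l=1$ has absolute value at most one. It vanishes unless the event holds and at most three of the variables involved equal one. Hence
\[
\sum_kF_k\Big|\frac{\partial h}{\partial F_k}\Big|\le2h,\qquad
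\sum_{k\ne l}F_kF_l\Big|\frac{\partial^2h}{\partial F_k\partial F_l}\Big|\le6h .
\]
Since $\phi(y)\le C(1+|y|)\Phi(y)$, the first two derivatives of $F_k$ in $(c_k,b_k)$ are bounded by $C(c_q+\|z\|)^4F_k$. The required sum is therefore at most $CE\{(c_q+\|Z\|)^8h(Z)\}$. We have $Eh\ge\mI_1=q^{2/\tau^2+o(1)}$. For a large constant $C$, the region $\|z\|>Cc_q$ thus contributes at most $Eh$. The remaining region contributes $\lessapprox Eh$.
\end{proof}

\end{document}
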